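# A converse to the invariance theorem for variable importances in forests of randomized trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease Impurity (MDI) importances of totally randomized trees do not change when irrelevant variables are added. We ask whether trees that choose their splits from the data can share this property. We work with infinite samples and ensembles, categorical variables and fully developed multiway trees. The split rule is any function of the distribution at the current node that ignores the names of inputs and of their values.

Suppose that a node with $p$ unused inputs may examine $\ell(p)$ of them jointly, where $\ell$ is nondecreasing and $\ell(p)<p$ for large $p$. We find a sharp threshold. If $p-\ell(p)$ is unbounded, invariance forces exactly the importances of totally randomized trees. If it is bounded, an invariant rule can be as far from them as possible.

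For rules that depend only on the impurity decreases of single inputs, we also prove a quantitative converse. Over all problems, the worst-case effect of irrelevant variables lies between $1/12$ and $2$ times the worst-case distance from the totally randomized importances.

## 1 Motivation

An importance ranking is easier to trust if it does not depend on which useless measurements happened to be recorded. Louppe et al. (2013) proved this guarantee for the asymptotic MDI importances of totally randomized trees. Such trees ignore the output when choosing splits, which is wasteful when data are limited. One would therefore like to extend the guarantee to some guided algorithm.

The known negative results concern one family of algorithms, which keep the best of $K$ random candidates. Louppe et al. (2013) gave a counterexample for $K=2$, in which an added variable weakens the competition between the others. Soonaye et al. (2026) quantified this mechanism for independent noise features in linear models. Sutera et al. (2021) identified the totally randomized importances with Shapley values and showed that some of the Shapley axioms fail for $K>1$. These results leave open whether a better rule exists. Indeed, the competition effect is easy to remove (Section 5.2). To our knowledge, no previous result addresses all split rules.

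This paper shows that the obstruction is general among recursive rules, whose choice at a node depends only on the distribution at that node. Section 2 defines the setting. Section 3 determines how much lookahead such a rule needs in order to be invariant without reproducing totally randomized importances. Section 4 gives a dimension-free lower bound for rules based on impurity decreases. Section 5 examines the hypotheses, Section 6 illustrates the results on greedy trees, and Section 7 concludes.

## 2 Background

### 2.1 Problems and split rules

A *problem* $P$ is the joint law of finitely many inputs $(X_j)_{j\in V}$ and an output $Y$. Each input has an arbitrary finite alphabet. The output takes values in a finite set $\mathcal Y$ with at least two elements, and we put $h=\log_2|\mathcal Y|$. Conditioning on $X_B=x$ gives a problem $P|X_B=x$ with inputs indexed by $V\setminus B$.

A *split rule* $\pi$ assigns to each problem a probability vector $\pi(P)$ on its inputs. We always require it to be *anonymous*: renaming the inputs permutes $\pi(P)$ accordingly, and injectively recoding the support of an input leaves it unchanged. In particular, ties are broken symmetrically.

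Trees are grown recursively. At the node $X_B=x$, an input is drawn from $\pi(P|X_B=x)$, and one child is created for each of its values. Growth continues until every input has been used, including through nodes where no split decreases the impurity.

We consider two restrictions on what a rule can see.

- A rule has *lookahead* $\ell$ if, on problems with $p$ inputs, it depends only on the laws of $(X_S,Y)$ with $|S|\le\ell(p)$. Selection by information gain, Gini index or gain ratio has lookahead $1$. Searching over subtrees of depth $d$ has lookahead $d$.
- A rule is *gain-based* if it depends only on the vector of gains $(I(X_j;Y))_{j\in V}$. Examples are greedy selection, softmax selection, and the best of $K$ random candidates, with $K$ any function of the number of unused inputs.

No continuity or monotonicity is assumed.

### 2.2 Variable importances

Let $Imp(P)\in\mathbb R^V$ be the vector of MDI importances for an infinite sample and an infinite ensemble, with Shannon entropy as impurity. Vectors are extended by zeros where needed, and $e_j$ is the $j$th unit vector. Conditioning on the root split gives

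$$Imp(P)=\sum_{j\in V}\pi_j(P)\,Q_j(P),\qquad Q_j(P)=I(X_j;Y)\,e_j+\mathbb E\,Imp(P|X_j).\tag{1}$$

For the uniform rule we write $Sh(P)$. By Theorem 1 of Louppe et al. (2013),

$$Sh_m(P)=\sum_{B\subseteq V\setminus\{m\}}\frac{I(X_m;Y|X_B)}{\binom p{|B|}(p-|B|)},\qquad p=|V|.\tag{2}$$

A further variable $Z$ is *irrelevant* for $P$ if $I(Z;Y|X_B)=0$ for all $B\subseteq V$ (Kohavi and John, 1997). It may depend on the inputs. We write $P+Z$ for the problem with $Z$ as an extra input.

A rule is *invariant* if $Imp(P+Z)=Imp(P)$ whenever $Z$ is irrelevant for $P$. Theorem 3 and Lemma 4 of Louppe et al. (2013) state that the uniform rule is invariant.

## 3 Importances derived from invariant split rules

**Theorem 1.** *Let $\ell$ be nondecreasing, with $\ell(p)<p$ for all large $p$ and $p-\ell(p)$ unbounded. Fix an output alphabet $\mathcal Y$. A split rule with lookahead $\ell$ is invariant on all problems with outputs in $\mathcal Y$ if and only if $Imp(P)=Sh(P)$ for all these problems.*

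*Proof.* See Appendix B. □

**Theorem 2.** *Suppose that $p-\ell(p)$ is bounded. Then there is an invariant split rule with lookahead $\ell$ for which the supremum of $\|Imp(P)-Sh(P)\|_1$ over problems with binary output is $2$ bits, the largest possible value.*

*Proof.* See Appendix C. □

Under the regularity conditions on $\ell$, the two theorems locate the threshold exactly. A recursive rule can escape Equation 2 while remaining invariant only if it may inspect all but a bounded number of the inputs at once. Even a lookahead of about $p-\log\log p$ is insufficient. The conclusion of Theorem 1 also covers small problems on which the rule sees the entire distribution.

The source of this rigidity is that a rule with limited lookahead cannot always avoid splitting on an irrelevant $Z$. It then continues separately within each stratum of $Z$. Invariance therefore requires

$$Imp(P)=\mathbb E\,Imp(P|Z).\tag{3}$$

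Although $Z$ changes no gain on average, it can change which input looks best within a stratum. The proof first establishes Equation 3 on problems whose information lies beyond the lookahead, and then descends one interaction order at a time.

In cooperative game theory, invariance is called the null-player-out property (Derks and Haller, 1999). Characterizations of the Shapley value usually rely on additivity or on a monotonicity axiom (Young, 1985). Theorem 1 assumes neither.

## 4 A lower bound on the effect of irrelevant variables

One might still hope for a strongly guided rule that is nearly invariant. Define the *sensitivity* and the *bias* of a rule by

$$\delta=\sup_{P,P'}\frac{\|Imp(P')-Imp(P)\|_1}{h},\qquad \beta=\sup_P\frac{\|Imp(P)-Sh(P)\|_1}{h}.$$

Here $P$ ranges over all problems and output alphabets. The problem $P'$ is obtained from $P$ by adding finitely many inputs, each irrelevant with respect to all the other inputs of $P'$. Both quantities lie in $[0,2]$.

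**Lemma 3.** *For a gain-based rule and any $Z$ irrelevant for $P$,*
$$\|Imp(P)-\mathbb E\,Imp(P|Z)\|_1\le3\delta h.$$

*Proof.* See Appendix D. □

**Lemma 4.** *For a gain-based rule, any problem $P$ and any $A\subseteq V$,*
$$\Big|\sum_{j\in A}\pi_j(P)-\frac{|A|}{|V|}\Big|\le3\delta.$$
*In particular, the uniform rule is the only invariant gain-based rule.*

*Proof.* See Appendix E. □

**Theorem 5.** *Every gain-based rule satisfies*
$$\frac{\beta}{12}\le\delta\le2\beta.$$

*Proof.* See Appendix F. □

For these rules, worst-case sensitivity and worst-case bias are thus equal up to a universal factor. Summing Lemma 4 along a branch would lose a factor equal to the number of inputs. The proof of Theorem 5 avoids this loss with a problem that detects the accumulated preference of the rule along the whole branch.

## 5 Variants of the framework

### 5.1 Other impurity measures and conventions

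Theorem 1 holds for every strictly concave impurity, including the Gini index, with impurity decreases replacing mutual information in Equation 2. Appendix B uses only that these decreases are nonnegative, telescope along branches, and vanish exactly under conditional independence.

Theorem 1 also covers algorithms that keep used inputs as constant columns, for instance in order to set $K$ from the original number of inputs. Constants are irrelevant, so invariance of such an algorithm implies Equation 1, and the proof applies unchanged.

### 5.2 Guidance at the root and independent noise

The next result shows that Theorem 1 needs both recursion and irrelevant variables that depend on the inputs.

**Proposition 6.** *Select each unused input with probability proportional to $w_j=1+I(X_j;Y)$.*

*(a) If the weights are computed at the root and then kept fixed, the importances are invariant and vanish exactly on irrelevant inputs.*

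*(b) If the weights are recomputed at each node, the importances are unchanged by adding any $Z$ independent of $(X_V,Y)$.*

*In both cases, $Imp\ne Sh$ on some problem.*

*Proof.* See Appendix G. □

Variant (a) is close to enriched random forests (Amaratunga et al., 2008), and both variants use the proportional choice rule of Luce (1959). Variant (a) is not recursive, since it remembers the root. Variant (b) is recursive and immune to independent noise, yet Theorem 1 shows that it is not invariant. Appending independent noise columns is therefore not a sufficient test of invariance.

## 6 Illustration on a problem with missing measurements

Consider greedy trees with ties broken uniformly. Every input is a candidate at every node, so an added variable cannot crowd another out of the candidate set.

Let $G$, $X_1$ and $Z$ be independent fair bits, and let $Y=G\oplus X_1$. Two tests measure $G$. The test $X_2$ shows $G$ with probability $2/3$, independently of everything else, and is otherwise blank. The test $X_3$ shows $G$ if $Z=1$ and is otherwise blank. One may think of $Z$ as the site where a patient was examined. It only affects which test is available, and it is irrelevant.

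We list importances of $(X_1,X_2,X_3)$ in units of $1/36$ bit. All gains at the root are zero.

- Without $Z$, starting with $X_1$, $X_2$ or $X_3$ gives $(0,24,6)$, $(27,0,3)$ or $(24,6,0)$. The average is $(17,10,3)$. These three vectors are unchanged if copies of $Z$ are available below the root.
- Starting with $Z$ gives $(12,12,0)$ when $Z=0$ and $(22,0,14)$ when $Z=1$. The average is $(17,6,7)$.

With $N$ copies of $Z$, the second case has probability $N/(N+3)$.

| | Eqn. 2 | $N=0$ | $N=1$ | $N=21$ | $N\to\infty$ |
|---|---|---|---|---|---|
| $X_1$ | 17 | 17 | 17 | 17 | 17 |
| $X_2$ | 8 | 10 | 9 | 6.5 | 6 |
| $X_3$ | 5 | 3 | 4 | 6.5 | 7 |

**Table 1:** Exact importances of totally randomized trees and of greedy trees with $N$ irrelevant inputs. The greedy ranking of the two tests reverses for $N>21$.

The same mechanism can move essentially all the importance.

**Proposition 7.** *For greedy trees with uniform tie-breaking and every $\varepsilon>0$, there is a problem with a fair binary output and distinct inputs $X_a,X_b$ with the following property. The importance of $X_a$ is at least $1-\varepsilon$ bit. After irrelevant inputs are added, the importance of $X_b$ is at least $1-\varepsilon$ bit.*

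*Proof.* See Appendix H. □

## 7 Conclusions

Among recursive anonymous rules with limited lookahead, the invariance theorem of Louppe et al. (2013) extends to no other MDI importances than those of Equation 2. For gain-based rules, approximate invariance forces approximate agreement with Equation 2, with a constant independent of the dimension.

These are worst-case statements about population importances with multiway splits. Our constructions use large input alphabets, and those of Section 4 also enlarge the output. We do not know whether Theorem 1 holds when invariance is required only for binary inputs, or whether Theorem 5 extends beyond gain-based rules.

## References

Amaratunga, D., Cabrera, J., and Lee, Y.-S. (2008). Enriched random forests. *Bioinformatics*, 24.

Derks, J. and Haller, H. (1999). Null players out? Linear values for games with variable supports. *International Game Theory Review*, 1.

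Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proceedings of the AMS*, 17.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kohavi, R. and John, G. H. (1997). Wrappers for feature subset selection. *Artificial Intelligence*, 97.

Louppe, G., Wehenkel, L., Sutera, A., and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. *NIPS*.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Soonaye, F., Pinot, R., and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: a population analysis of tree complexity and MDI. arXiv:2612.13104.

Sutera, A., Louppe, G., Huynh-Thu, V. A., Wehenkel, L., and Geurts, P. (2021). From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS*.

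Young, H. P. (1985). Monotonic solutions of cooperative games. *International Journal of Game Theory*, 14.

# Supplementary materials

## A Notation and basic constructions

Importances are nonnegative and, by telescoping, sum to $I(X_V;Y)$. They inherit the anonymity of the rule. We write $Imp_A=\sum_{j\in A}Imp_j$. If two vectors have the same sum, their $\ell_1$ distance is twice the largest difference between their sums over a subset.

Let $Z$ be irrelevant for $P$. Then $Z$ is irrelevant at every node $P|X_B=x$, and the chain rule gives

$$I(X_S,Z;Y)=I(X_S;Y)=I(X_S;Y|Z)\qquad(S\subseteq V).\tag{4}$$

It follows that $I(X_m;Y|X_B,Z)=I(X_m;Y|X_B)$, and that the two sides of Equation 3 have the same sum. Define

$$R(P)=Imp(P)-\frac1{|V|}\sum_{j\in V}Q_j(P),\qquad D(P,Z)=Imp(P)-\mathbb E\,Imp(P|Z).$$

A problem is *$k$-flat* if $I(X_S;Y)=0$ whenever $|S|\le k$. Every problem is $0$-flat. By Equation 4, adding or conditioning on an irrelevant variable preserves $k$-flatness.

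**Tagged mixtures.** Let $P_1,\dots,P_m$ have the same index set and the same output law. Draw $T$ uniformly from $\{1,\dots,m\}$, draw $(X_V,Y)$ from $P_T$, and take the pairs $(T,X_j)$ as inputs. Call the resulting problem $M$.

The tag $T$ is irrelevant for $M$, since it is independent of $Y$ and is a function of each input. The information that a set of inputs carries about $Y$ in $M$ is the average of its values in the $P_t$. The children of $M$ are, up to recoding, those of the $P_t$. Hence

$$Q_j(M)=\frac1m\sum_tQ_j(P_t),\qquad D(M,T)=R(M)-\frac1m\sum_tR(P_t).\tag{5}$$

**Masking.** Code the inputs of $P$ in $\mathbb Z_q$, and let $Z$ be irrelevant for $P$. Let $(C_i)_{i\in J}$ be a nonempty family of independent uniform elements of $\mathbb Z_q^V$, independent of $(X_V,Y,Z)$. Put $\kappa=\sum_iC_i$. The masked problem has as inputs the variables $X_j+\kappa_j$ and the *keys* $C_i$.

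A set of inputs that misses a key is independent of $(X_V,Y,Z)$. A set consisting of all keys and the masked inputs indexed by $B$ is in bijection with $(C_J,X_B)$. Thus $Z$ remains irrelevant. Conditioning on all keys recovers $P$, jointly with $Z$, up to recoding.

## B Proof of Theorem 1

If $Imp=Sh$, invariance is the result of Louppe et al. (2013). Conversely, assume that the rule is invariant. All problems below have outputs in $\mathcal Y$.

Let $P$ have $s$ inputs and let $Z$ be irrelevant. Invariance at the children gives $Q_j(P+Z)=Q_j(P)$ for $j\in V$. Also $Q_Z(P+Z)=\mathbb E\,Imp(P|Z)$. Together with invariance at the root, this gives

$$(s+1)R(P+Z)=sR(P)+D(P,Z).\tag{6}$$

Consider the following statements about all $k$-flat problems $P$ with $s$ inputs:

- $\mathrm{Unif}(s,k)$: $R(P)=0$.
- $\mathrm{Strat}(s,k)$: $D(P,Z)=0$ for every irrelevant $Z$.

### B.1 If $\ell(s+1)\le k$, then $\mathrm{Unif}(s,k)$ holds

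Let $P$ be $k$-flat on $\{1,\dots,s\}$. Append a constant input $X_{s+1}$ to obtain $P^+$. Let $P^\circ$ have the same input law and output law as $P^+$, but with the output independent of the inputs. By flatness, $P^+$ and $P^\circ$ give the same law to $(X_S,Y)$ for $|S|\le k$.

For each permutation $\sigma$ of $\{1,\dots,s+1\}$, rearrange $P^\circ$ so that its $j$th input is $X_{\sigma(j)}$. Let $M^\circ$ be the tagged mixture of these $(s+1)!$ problems, with tag $T=\sigma$. Permuting the inputs of $M^\circ$ by $\rho$ and recoding the tag from $\sigma$ to $\sigma\rho$ gives back the same law. By anonymity, the rule is uniform on $M^\circ$. Using only permutations that fix $s+1$, it is also uniform on $M^\circ$ with its last input deleted.

Now replace the component $\sigma=\mathrm{id}$ by $P^+$. Write the result as $M+Z$, where $Z$ is the last input. The replacement changes no law of $(X_S,Y)$ with $|S|\le k$, and $\ell(s)\le\ell(s+1)\le k$. The rule is therefore uniform on both $M$ and $M+Z$, so $R(M)=R(M+Z)=0$.

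The variable $Z$ determines $T$, which is irrelevant. Given $T$, either $Z$ is constant or $Y$ is independent of all inputs including $Z$. By the chain rule, $Z$ is irrelevant for $M$. Equation 6 then gives $D(M,Z)=0$.

Only the identity component carries information about $Y$, so
$$\mathbb E\,Imp(M|Z)=\frac{Imp(P)}{(s+1)!}=\mathbb E\,Imp(M|T).$$
By Equation 5, $0=D(M,T)=-R(P)/(s+1)!$.

### B.2 If $s\ge2$, $k<s$ and $\ell(s)<s$, then $\mathrm{Strat}(s,k)$ implies $\mathrm{Unif}(s,k)$

Let $P$ be $k$-flat with $s$ inputs. We may assume that $H=H(Y)>0$. Code the output in $\mathbb Z_q$, and define two problems with the output law of $P$.

- In $P_0$, the inputs are uniform on $\mathbb Z_q^s$ and independent of $Y$.
- In $P_1$, they are uniform subject to their sum being $Y$.

In both, any $s-1$ inputs are uniform and independent of $Y$. Both have exchangeable inputs, so $R(P_0)=R(P_1)=0$. In each child of $P_1$, the output law is unchanged, and the remaining inputs are exchangeable and determine $Y$. Thus

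$$Q_j(P_0)=0,\qquad Q_j(P_1)=\frac H{s-1}(\mathbf 1-e_j).$$

Let $M_i$ be the tagged mixture of $P$ and $P_i$. Both mixtures are $k$-flat, so $\mathrm{Strat}(s,k)$ and Equation 5 give $R(M_0)=R(M_1)=R(P)/2$.

Since $\ell(s)<s$, we have $\pi(M_0)=\pi(M_1)$. Write this vector as $\mathbf 1/s+w$, where $\sum_jw_j=0$. Then $R(M_i)=\sum_jw_jQ_j(M_i)$, and

$$0=R(M_1)-R(M_0)=\frac12\sum_jw_jQ_j(P_1)=-\frac{H}{2(s-1)}\,w.$$

Hence $w=0$, and $R(P)=2R(M_0)=0$.

### B.3 $\mathrm{Unif}(s+1,k+1)$ and $\mathrm{Strat}(s+1,k+1)$ imply $\mathrm{Strat}(s,k)$

Let $P$ be $k$-flat with $s$ inputs, and let $Z$ be irrelevant. Mask $P$ with $s+1$ keys to obtain a problem $W$ on $V\cup J$, whose inputs we denote by $X'$. A set of at most $s+1+k$ inputs either misses a key or contains at most $k$ masked inputs. So $W$ is $(s+1+k)$-flat.

For $U\subseteq V\cup J$, put

$$d(U)=\mathbb E\,Imp(W|X'_{U^c})-\mathbb E\,Imp(W|X'_{U^c},Z).$$

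Then $d(V)=D(P,Z)$.

If $|U|=s+1$, then $|U^c|=s$. Every problem appearing in $d(U)$ therefore has $s+1$ inputs and is $(k+1)$-flat. In particular, all its gains are zero. The two hypotheses give

$$0=d(U)=\frac1{s+1}\sum_{j\in U}d(U\setminus\{j\}).\tag{7}$$

Let $f_i$ be the average of $d$ over the sets of size $s$ with exactly $i$ keys, for $0\le i\le s$. Taking $U=J$ in Equation 7 gives $f_s=0$. Averaging Equation 7 over the sets $U$ with exactly $i$ keys gives

$$i\,f_{i-1}+(s+1-i)f_i=0\qquad(1\le i\le s).$$

Hence $f_0=0$, and $f_0=d(V)=D(P,Z)$. This elimination is an instance of the invertibility of set-inclusion matrices (Gottlieb, 1966).

### B.4 Conclusion

Take $p\ge2$ such that $\ell(s)<s$ for all $s\ge p$. Since $s-\ell(s)$ is unbounded, there is $n\ge p$ with $\ell(n+2)\le n-p$.

By B.1, both $\mathrm{Unif}(n,n-p)$ and $\mathrm{Unif}(n+1,n-p)$ hold. Equation 6 then gives $\mathrm{Strat}(n,n-p)$. Alternating B.3 and B.2 yields $\mathrm{Strat}(s,s-p)$ and $\mathrm{Unif}(s,s-p)$ for $s=n-1,\dots,p$.

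Thus $\mathrm{Unif}(p,0)$ holds for all large $p$. Equation 6 with a constant $Z$ shows that $\mathrm{Unif}(s+1,0)$ implies $\mathrm{Unif}(s,0)$, so $R$ vanishes on every problem. Therefore $Imp$ satisfies Equation 1 with uniform weights. Induction on the number of inputs gives $Imp=Sh$. □

## C Proof of Theorem 2

Choose $c\ge1$ with $p-\ell(p)\le c$ for all $p$. Call a problem *triangular* if its inputs can be ordered so that $I(X_m;Y|X_B)=0$ whenever $B\subseteq V\setminus\{m\}$ omits at least $c$ predecessors of $m$. Such sets satisfy $|B\cup\{m\}|\le p-c$, so triangularity can be decided with lookahead $\ell$.

Restricting the order shows that triangularity survives deleting an input or conditioning on one. It also survives adding an irrelevant input, by placing that input last and using Equation 4. In particular, $P+Z$ is triangular if and only if $P$ is.

Define the rule as follows.

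- On triangular problems, choose uniformly.
- On any other problem, some set $S$ with $|S|\le p-c$ has $I(X_S;Y)>0$. Among the informative sets of minimum size, keep those that maximize $I(X_S;Y)$. Choose uniformly from their union.

This rule is anonymous and has lookahead $\ell$.

We prove invariance by induction on $p$. If $P$ is triangular, so are $P+Z$ and all nodes of both problems. Both importance vectors are then given by Equation 2, and they agree.

Otherwise, Equation 4 shows that no informative set of minimum size contains $Z$. Hence $\pi(P+Z)=\pi(P)$. Equation 1 and the induction hypothesis at the children give $Imp(P+Z)=Imp(P)$.

Finally, let $Y$ be a fair bit and $X_1=Y$. Let $X_2=\dots=X_p$ show $Y$, except that they are all blank with probability $\varepsilon\in(0,1)$. For $p>c$, this problem is not triangular: in any order, the last input violates the definition with $B=\emptyset$. The rule selects $X_1$, so $Imp=e_1$. On the other hand, $Sh_1=\varepsilon+(1-\varepsilon)/p$. The distance $2(1-Sh_1)$ tends to $2$ as $p\to\infty$ and $\varepsilon\to0$. □

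## D Proof of Lemma 3

By anonymity, a gain-based rule gives equal probabilities to inputs with equal gains.

Mask $P$ with a single key, and include $n$ copies of that key as inputs. Call the result $W_n$. All its gains are zero, so the first split is on a key with probability $n/(n+p)$. The child is then $P$ with some constant inputs added. Hence

$$\|Imp(W_n)-Imp(P)\|_1\le\delta h+\frac{2hp}{n+p}.$$

Let $W_{n,N}$ be $W_n$ with $N$ copies of $Z$ added. These are irrelevant, so

$$\|Imp(W_{n,N})-Imp(W_n)\|_1\le\delta h.$$

All gains in $W_{n,N}$ are zero, and they remain zero as long as only copies of $Z$ have been used. The first split is on such a copy with probability $N/(N+n+p)$. The first split on any other input is then on a key with probability $n/(n+p)$. These probabilities do not depend on the value $z$ of $Z$. When both events occur, the node reached is $P|Z=z$ with some constants added. Therefore

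$$\|Imp(W_{n,N})-\mathbb E\,Imp(P|Z)\|_1\le\delta h+2h\Big(\frac{n+p}{N+n+p}+\frac p{n+p}\Big).$$

Add the three inequalities, then let $N\to\infty$ and $n\to\infty$ in that order. □

## E Proof of Lemma 4

We may assume that $H=H(Y)>0$ and that $A$ is neither empty nor $V$. Write $g_j=I(X_j;Y)$.

Let $S_1,S_2$ be independent and uniform on $\mathbb Z_q$, independent of $(X_V,Y)$. Put $Y'=S_1+S_2$ and $\Lambda=\log_2q$. Define two problems with output $(Y,Y')$.

- In $P_1$, input $j$ is $(X_j,S_1)$ if $j\in A$ and $(X_j,S_2)$ otherwise. Its gain is $g_j$, so $\pi(P_1)=\pi(P)$.
- In $P_2$, input $j$ shows $Y$ with probability $1-g_j/H$ and is otherwise blank. Its gain is $H-g_j$.

In their tagged mixture $M$, all gains equal $H/2$, so $\pi(M)$ is uniform.

In $P_1$, the $\Lambda$ bits of $Y'$ are credited to $A^c$ exactly when the first split is in $A$. In $P_2$, they are never credited. The credit due to $Y$ is at most $h$. By Equations 1 and 5,

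$$Imp_{A^c}(M)=\frac{\Lambda}{2}\,\frac{|A|}{|V|}+O(h),\qquad \mathbb E\,Imp_{A^c}(M|T)=\frac\Lambda2\sum_{j\in A}\pi_j(P)+O(h).$$

By Lemma 3, these two numbers differ by at most $3\delta(h+\Lambda)/2$. Divide by $\Lambda/2$ and let $q\to\infty$. □

## F Proof of Theorem 5

The invariance of $Sh$ and the triangle inequality give $\delta\le2\beta$.

For the other inequality, put $\lambda=3\delta$. If $\lambda\ge1/2$, then $\beta\le2\le12\delta$. So assume $\lambda<1/2$. Fix a problem $P$ with $p$ inputs and a set $A\subseteq V$. It suffices to prove

$$Imp_A(P)-Sh_A(P)\le6\delta h.\tag{8}$$

Fix $\gamma\in(0,1)$ with $1/(2+\gamma)>\lambda$. Asymptotic notation refers to $N\to\infty$ with $P$ and $\gamma$ fixed.

### F.1 Hiding the inputs among blanks

Create two blocks $\mathcal A$ and $\mathcal B$ of $N$ inputs each, called *slots*. Let $Z$ consist of independent uniform injections $A\to\mathcal A$ and $V\setminus A\to\mathcal B$, independent of $(X_V,Y)$. The slot assigned to $j$ takes the value $(j,X_j)$, and all other slots are blank. Call this problem $P_N$.

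Given the values of any set of slots, the law of $Y$ is $P(Y|X_B=x_B)$, where $B$ indexes the original inputs found in these slots. Conditioning further on $Z$ does not change this law, so $Z$ is irrelevant. Given $Z$, the problem is $P$ with constants added. Lemma 3 and the definition of $\delta$ give

$$|Imp_{\mathcal A}(P_N)-Imp_A(P)|\le(\lambda+\delta)h/2=2\delta h.\tag{9}$$

Follow a random observation down a random tree for $P_N$. Let $a$ and $b$ be the current numbers of unused slots in $\mathcal A$ and $\mathcal B$. Let $\tau$ be the first time at which one of the following holds:

$$\text{(i) } b\ge(1+\gamma)a,\qquad\text{(ii) } a\ge(1+\gamma)b,\qquad\text{(iii) } a+b\le\gamma N.$$

Up to and including time $\tau$,

$$\min(a,b)\ge\gamma N/3-1,\qquad|a-b|\le\gamma N+1.\tag{10}$$

### F.2 The two blocks are used at the same pace

We claim that each of (i) and (ii) holds at time $\tau$ with probability at most $\lambda/(2-\lambda)+o(1)$. By exchanging the blocks, it is enough to treat (i).

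**A race between the blocks.** Put $b_0=\lfloor\gamma N/4\rfloor$ and $a_0=\lfloor b_0/(1+\gamma/2)\rfloor$. Take a prime $q>N$, put $\Lambda=\log_2q$, and let $Y'$ be uniform on $\mathbb F_q$.

We share $Y'$ within each block by the scheme of Shamir (1979). For $\mathcal A$, draw a uniform polynomial of degree less than $N-a_0$ with constant term $Y'$, and give the slots its values at $N$ distinct nonzero points. Do the same for $\mathcal B$, with $b_0$ in place of $a_0$ and fresh coefficients. All this is independent of the variables of $P_N$ and of $Z$. The used shares determine $Y'$ once $a\le a_0$ or $b\le b_0$, and they are independent of $Y'$ before that.

Let $W$ be the problem with output $(Y,Y')$ in which each slot carries its old value and its share. The variable $Z$ is still irrelevant. By independence, every gain in $W$ is the old gain plus a gain about $Y'$. The latter is zero as long as $a>a_0+1$ and $b>b_0+1$. The first block to reach its threshold, $a_0$ or $b_0$, receives all $\Lambda$ bits of $Y'$.

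By Equation 10, for large $N$ the slots chosen up to time $\tau$ have the same law in $W$ as in $P_N$.

**The race when $Z$ is known.** Start at a node of $W$ satisfying Equation 10, condition on $Z=z$, and run the rule on this conditional problem. Consider the phase that ends when $a=a_0+1$ or $b=b_0+1$.

During this phase, all slots whose old value is blank have zero gain. They therefore have equal selection probabilities and are used in uniformly random order. There are at most $p$ other slots.

In $t$ draws without replacement, the count of one type deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/t}$ (Hoeffding, 1963). Take $u=N^{2/3}$ and a union bound over $t\le2N$. Since $a$ and $b$ remain of order $N$, the ratio $b/a$ stays within $o(1)$ of its starting value throughout the phase, with probability $1-o(1)$. This holds uniformly over starting nodes and over $z$.

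*Starting from the root,* the ratio is $1$. With probability $1-o(1)$, the phase ends with $b=b_0+1$ and $a-a_0=\Omega(N)$. From then until the race ends, Lemma 4 shows that each step selects $\mathcal B$ with probability at least
$$\frac b{a+b}-\lambda\ge\frac12-\lambda-o(1).$$
Block $\mathcal B$ needs one selection to win, while $\mathcal A$ needs $\Omega(N)$ consecutive selections. Thus $\mathcal B$ wins with probability $1-o(1)$. As $h=o(\Lambda)$, we get $Imp_{\mathcal A}(W|Z=z)=o(\Lambda)$.

*Starting from a node $W_\tau$ reached at time $\tau$ in case (i),* the ratio is $1+\gamma+o(1)$. With probability $1-o(1)$, the phase ends with $a=a_0+1$ and
$$b=(1+\gamma+o(1))\,a_0=b_0+\Omega(N).$$
Each further step selects $\mathcal A$ with probability at least $1/(2+\gamma)-\lambda-o(1)$. Thus $\mathcal A$ wins with probability $1-o(1)$, and $Imp_{\mathcal A}(W_\tau|Z=z)\ge(1-o(1))\Lambda$.

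**Removing the conditioning.** Apply Lemma 3 to $W$ and to each such $W_\tau$. The logarithm of the output alphabet size is now $h+\Lambda=(1+o(1))\Lambda$, so

$$Imp_{\mathcal A}(W)\le\big(\lambda/2+o(1)\big)\Lambda,\qquad Imp_{\mathcal A}(W_\tau)\ge\big(1-\lambda/2-o(1)\big)\Lambda.$$

Iterating Equation 1 up to time $\tau$ and dropping nonnegative terms gives

$$Imp_{\mathcal A}(W)\ge\mathbb E\big[\mathbf 1_{\text{(i)}}\,Imp_{\mathcal A}(W_\tau)\big].$$

The claim follows.

### F.3 Comparison with a uniform order

Return to $P_N$. At every node, the unused slots of a block are exchangeable. We may therefore generate a branch by drawing a uniform order within each block in advance and letting the rule choose only the block.

Let $r_j\in\{1,\dots,N\}$ be the rank, within its block, of the slot holding $X_j$. The ranks are independent of $(X_V,Y)$. They are distributed as independent uniform variables conditioned to be distinct within each block.

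Consider a modified tree that follows the rule until time $\tau$ and afterwards always selects a block with the most unused slots. Denote its importances by $Imp'$. Below any node, the importance of $\mathcal A$ lies in $[0,h]$ for either tree, and it is zero if all original inputs have been found. In case (iii), an input $j$ not yet found has $r_j>(1-\gamma)N$. Hence F.2 gives

$$|Imp_{\mathcal A}(P_N)-Imp'_{\mathcal A}(P_N)|\le h\Big(\frac{2\lambda}{2-\lambda}+p\gamma+o(1)\Big).\tag{11}$$

In the modified tree, $|a-b|\le\gamma N+1$ at all times. If the ranks are pairwise more than $\gamma N+2$ apart, the original inputs are therefore found in order of rank. This separation fails with probability at most $p^2\gamma+o(1)$.

Finding a blank does not change the law of $Y$. Let $B_j$ index the original inputs found before $X_j$, and let $x$ be the observed value of $X_V$. Then

$$Imp'_{\mathcal A}(P_N)=\mathbb E\sum_{j\in A}\Big[H(Y|X_{B_j}=x_{B_j})-H(Y|X_{B_j}=x_{B_j},X_j=x_j)\Big].$$

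For a uniform order independent of the observation, the same expression equals $Sh_A(P)$. The order of the ranks is such an order when they are distinct, which has probability $1-o(1)$. The sum inside the expectation is at most $ph$ in absolute value. Consequently,

$$|Imp'_{\mathcal A}(P_N)-Sh_A(P)|\le2p^3h\gamma+o(1).\tag{12}$$

Combine Equations 9, 11 and 12, then let $N\to\infty$ and $\gamma\to0$. Since $\lambda<1/2$,

$$Imp_A(P)-Sh_A(P)\le2\delta h+\frac{2\lambda}{2-\lambda}\,h\le2\delta h+\frac43\lambda h=6\delta h.$$

This is Equation 8. □

## G Proof of Proposition 6

(a) Along a branch, the inputs appear in the order of independent exponential clocks with rates $w_j$, independently of the observation. Thus $Imp_m$ is the average of $I(X_m;Y|X_B)$ over the random set $B$ of predecessors of $m$. Every $B\subseteq V\setminus\{m\}$ has positive probability, so $Imp_m=0$ exactly when $X_m$ is irrelevant. Adding an irrelevant $Z$ leaves the other clocks unchanged. By Equation 4, it also leaves each term unchanged.

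(b) An independent $Z$ remains independent at every node, and $P|Z=z$ equals $P$. Conditionally on not selecting $Z$, the rule selects according to $\pi(P)$. Put $\theta=\pi_Z(P+Z)$. Induction on the number of inputs gives

$$Imp(P+Z)=\theta\,Imp(P)+(1-\theta)\sum_j\pi_j(P)Q_j(P)=Imp(P).$$

Finally, let $X_1=Y$ be a fair bit, and let $X_2$ show $Y$ with probability $1/2$ and be blank otherwise. The weights are $2$ and $3/2$. Both variants give $Imp_2=3/14$, whereas $Sh_2=1/4$. □

## H Proof of Proposition 7

Let $G,C,\kappa_a,\kappa_b$ be independent fair bits, and put $Y=G\oplus C$. Let $Z$ be uniform on $\{1,2\}$ and independent of them. Fix $\eta\in(0,1/4)$.

Using independent coins, define three variables that either show $G$ or are blank. The variable $E_0$ shows $G$ with probability $3\eta$. For $i=1,2$, the variable $E_i$ shows $G$ with probability $4\eta$ if $Z=i$, and never otherwise. The inputs are $n$ copies of $C$ together with

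$$(\kappa_a,E_0),\quad(\kappa_b,E_1),\quad(\kappa_b,E_2),\quad X_a=G\oplus\kappa_a,\quad X_b=G\oplus\kappa_b.$$

The pattern of blanks and $Z$ are jointly independent of $(G,C,\kappa_a,\kappa_b)$. Given the pattern within any set of inputs, these inputs and $Y$ are functions of the four bits. Hence $Z$ is irrelevant.

All gains at the root are zero, so a copy of $C$ is selected first with probability $n/(n+5)$. The five displayed inputs then have gains $3\eta,2\eta,2\eta,0,0$, and the first is selected. If $E_0$ is blank, $X_a$ is the only input with a gain of one bit. Thus

$$Imp_a\ge\frac n{n+5}(1-3\eta).$$

Now add $N$ copies of $Z$. One of them is selected first with probability $N/(N+n+5)$. All gains remain zero, so the first other input selected is a copy of $C$ with probability $n/(n+5)$. The input $(\kappa_b,E_Z)$ then has the largest gain, $4\eta$. If $E_Z$ is blank, $X_b$ is the only input with a gain of one bit. Thus

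$$Imp_b\ge\frac N{N+n+5}\cdot\frac n{n+5}(1-4\eta).$$

Choose $\eta$ small, then $n$ large, then $N$ large. □
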